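# NO FIT REQUIRED: ONE OPERATIONAL SHIFT REVEALS CAUSAL DIRECTION AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

One shift between an in-control and an out-of-control regime can reveal which of two variables is the cause. The guarantees known for this setting, proved for Kernel Residual Displacement (KRD), exclude three kinds of degenerate model, assume that two regressions are estimated accurately, and give an explicit sample size only for linear Gaussian systems. We introduce *Matched Residual Displacement* (MRD), a rank statistic that fits no regression. When the effect noise has a positive density, MRD identifies the direction for every nonconstant measurable mechanism. For smooth noise densities, its recovery threshold is of order $n^{-1/2}$, with no smoothness condition on the mechanism. For a bounded shift $\delta$ and signal-to-noise ratio $t$, order $\log(1/\gamma)/(\delta^2\phi(t)^2)$ observations give error probability at most $\gamma$, where $\phi(t)=\min\{1,t\}/\sqrt{1+t^2}$. This is the linear Gaussian rate, and it holds for non-Gaussian noise and for mechanisms that are arbitrary outside one interval. A matching lower bound shows that it is minimax optimal. Large shifts behave differently: for nonlinear mechanisms, every method can need exponentially many observations in $\delta^2$.

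## 1 Introduction

How many observations does it take to tell a cause from its effect? With one linear Gaussian distribution, no number is enough. Anonymous (2026) showed that a second regime changes the answer. In their model, an in-control (IC) system goes out of control (OOC) through a mean shift in one noise term, whose location is unknown. Their method, KRD, regresses each variable on the other and chooses the direction in which some residual keeps its distribution.

That analysis has three limitations. The population theorem excludes the cases in which a reverse residual also keeps its distribution, and these include quadratic mechanisms with Gaussian noise. The finite-sample theorem assumes a bound on the regression error in both directions and both regimes, although the model allows any measurable mechanism. Finally, the separation between the directions is computed only for linear Gaussian models, and no lower bound is given. It is therefore open whether a nonlinear mechanism costs more data than a linear one.

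Our starting point is that a residual *difference* can be observed without regression. If two observations have the same cause, the mechanism cancels when their effects are subtracted. Sorting the sample gives pairs that are nearly matched. We show that the cost of imperfect matching is controlled by the noise densities, however rough the mechanism is.

This paper makes three contributions. First, we determine exactly when the resulting score identifies the direction, and show that a positive noise density removes all three degeneracies of KRD (Theorem 1). Second, we prove a root-$n$ recovery guarantee that contains no regression error (Theorem 2). Third, we extend the explicit linear Gaussian threshold to nonlinear, non-Gaussian systems (Theorem 3), and prove that it is optimal for bounded shifts and unattainable for large ones (Theorem 4).

## 2 Related Works

**Single-context methods** obtain the direction from non-Gaussianity or nonlinearity (Shimizu et al., 2006; Hoyer et al., 2008; Zhang & Hyvärinen, 2009). Kpotufe et al. (2014) prove consistency of regression-based procedures. Daniušis (2026) gives a fitting-free rank rule with a consistency guarantee for small noise. No single-context method can orient an unrestricted linear Gaussian pair.

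**Cross-context methods** look for factors of the distribution that stay fixed across environments (Tian & Pearl, 2001; Peters et al., 2016; Huang et al., 2020). Perry et al. (2022) identify the bivariate direction from one changed mechanism, assuming faithfulness of the graph augmented with the environment. Montagna (2025) and Montagna & Locatello (2026) identify whole nonlinear graphs at the population level, using two auxiliary environments, smooth invertible mixing and faithfulness. Acharya et al. (2023) and Jamshidi et al. (2025) give sample complexities for interventions with known targets, for discrete variables and smooth densities respectively. The closest work is Anonymous (2026), from which we take the model, the idea of scoring by a minimum of two displacements, and the function $\phi$.

**Matching methods** measure conditional dependence through pairs that agree on the conditioning variable. Our conditional displacement is a localized form of the matched correlation of Quade (1971). Adjacent order statistics are used by Chatterjee (2021), and matched pairs with sign statistics by Hore et al. (2025). Related local permutation tests are studied by Kim et al. (2022) and Chen et al. (2026). Lee et al. (2024) use random labels to turn two samples into one i.i.d. sample, as we do. Our contribution is the analysis of matching for causal direction: the nondegeneracy proof, the bounds that need no smoothness of the mechanism, and the optimal dependence on $\delta$ and $t$.

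## 3 Problem Formulation

We use the model of Anonymous (2026). The variables are named so that the true direction is $u\to v$, and the procedure does not know this naming. With $e=0$ for IC and $e=1$ for OOC,

$$x_u=\eta_u+e\,\delta_u\sigma_u,\qquad x_v=f(x_u)+\eta_v+e\,\delta_v\sigma_v. \tag{1}$$

**Assumption 1 (Noise and mechanism).** *The noises are independent and centered, with standard deviations $\sigma_u,\sigma_v\in(0,\infty)$. The mechanism $f$ is measurable, and both variables have finite second moments in both regimes.*

**Assumption 2 (One shift).** *For some $\delta>0$, either $(\delta_u,\delta_v)=(\delta,0)$, a cause shift, or $(\delta_u,\delta_v)=(0,\delta)$, an effect shift.*

Neither $\delta$ nor the type of shift is known. Define the signal-to-noise ratio and its profile by

$$t=\frac{\operatorname{sd}(f(\eta_u))}{\sigma_v},\qquad \phi(t)=\frac{\min\{1,t\}}{\sqrt{1+t^2}}.$$

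Thus $t>0$ means that $f(\eta_u)$ is not almost surely constant. We observe independent i.i.d. samples of sizes $n_0$ and $n_1$ from the two regimes, and set $n=\min\{n_0,n_1\}$. The *pooled law* is the law of $(e,x_u,x_v)$ when $e$ is a fair coin independent of the noises. Independence statements refer to this law.

## 4 Method

### 4.1 Distribution Changes across IC and OOC

The first lemma is the usual invariance of an unperturbed mechanism. The second proves that the reverse conditional changes, a property that is usually obtained by assuming faithfulness.

**Lemma 1 (True direction).** *Let Assumptions 1–2 hold. Under a cause shift, $e\perp x_v\mid x_u$. Under an effect shift, $x_u$ keeps its distribution and $x_v$ does not.*

**Lemma 2 (Reverse direction).** *Let Assumptions 1–2 hold with $t>0$, and let $\eta_v$ have a density. Suppose that either*

- *(a) this density is positive almost everywhere, or*
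- *(b) $f$ is continuous and the support of each $\eta_i$ is an interval, possibly unbounded, of length greater than $\delta\sigma_i$.*

*Then $e\not\perp x_u\mid x_v$ under either shift.*

**Remark 1 (The remaining tie).** A cause shift may leave the marginal of $x_v$ unchanged. Each direction then has one invariant factor. By Lemma 2, an invariant *conditional* always indicates the true direction, so the score should prefer it to an invariant marginal.

### 4.2 Matched Residual Displacement

Fix a candidate direction $i\to j$. Its marginal displacement $M_i$ is the Kolmogorov distance between the IC and OOC laws of $x_i$.

For the conditional displacement, draw $w$ from the pooled law of $x_i$. Then draw $(e,z)$ and $(e',z')$ independently from the law of $(e,x_j)$ given $x_i=w$. For a product $R=I\times J$ of closed, possibly unbounded intervals, let

$$c_{j|i}(R)=\mathbb E\big[(e'-e)\operatorname{sgn}(z'-z)\,\mathbf 1\{w\in I,\ z,z'\in J\}\big],\qquad C_{j|i}=\sup_R|c_{j|i}(R)|.$$

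In the true direction, $z'-z$ is exactly the difference of two residuals.

**Lemma 3 (Matching detects conditional change).** *$C_{j|i}=0$ if and only if $e\perp x_j\mid x_i$.*

Following Remark 1, the MRD score adds a penalty $\epsilon>0$ to the marginal term:

$$\tau_\epsilon(i\to j)=\min\{M_i+\epsilon,\ C_{j|i}\}. \tag{2}$$

**Theorem 1 (Population identification by MRD).** *Under Assumptions 1–2, $\tau_\epsilon(u\to v)<\tau_\epsilon(v\to u)$ for all sufficiently small $\epsilon>0$ if and only if $e\not\perp x_u\mid x_v$. In particular, MRD identifies the direction under the conditions of Lemma 2. If $\eta_v$ has a positive density, this covers every cause distribution, every mechanism with $t>0$, and every shift.*

Section 5 shows that if both (a) and (b) are dropped, identification can be impossible for any method.

### 4.3 Finite-Sample Identification

Toss $n$ fair coins, and for each toss take the next unused observation from the indicated regime. This gives $n$ i.i.d. draws from the pooled law. For the direction $i\to j$, sort them by $x_i$ and write the sorted values of $(e,x_i,x_j)$ as $(e_k,w_k,z_k)$. Set

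$$S_{j|i}(R)=\frac1n\sum_{k=1}^{n-1}(e_{k+1}-e_k)\operatorname{sgn}(z_{k+1}-z_k)\,\mathbf 1\{(w_k,z_k),(w_{k+1},z_{k+1})\in R\}.$$

Let $\widehat C_{j|i}=\sup_R|S_{j|i}(R)|$, and let $\widehat M_i$ be the two-sample Kolmogorov distance computed from the original samples. MRD outputs the direction that minimizes

$$\widehat\tau_\epsilon(i\to j)=\min\{\widehat M_i+\epsilon,\ \widehat C_{j|i}\}. \tag{3}$$

Some restriction is needed for any uniformly valid conditional independence test with power (Shah & Peters, 2020). Ours concerns only the noise.

**Assumption 3 (Smooth noise).** *The densities $p$ of $\eta_u/\sigma_u$ and $q$ of $\eta_v/\sigma_v$ are positive, with bounded continuous first and second derivatives. The Fisher informations $\mathcal I_u=\int (p')^2/p$ and $\mathcal I_v=\int (q')^2/q$ are finite.*

Examples are Gaussian, logistic, Gumbel and finite-variance Student laws, and finite Gaussian mixtures. The method does not use $p$ or $q$.

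Let $r_i$ and $s_i^2$ be the pooled density and variance of $x_i/\sigma_i$. Define

$$\alpha_i(\theta)=\int\min\{r_i,\theta\},\qquad b_i(\theta)=\frac1n\Big(1+\frac{2\sqrt{\mathcal I_i\alpha_i(\theta)}}{\theta}\Big),\qquad \omega_i=\inf_{\theta>0}\{4\alpha_i(\theta)+b_i(\theta)\}.$$

**Lemma 4 (Matching error).** *Under Assumptions 1–3:*

1. *For every $R=I\times J$, the bias $|\mathbb ES_{u|v}(R)-c_{u|v}(R)|$ is at most $\omega_v$. It is at most $b_v(\theta)$ if $r_v\ge\theta$ on $I$.*
2. *$\omega_i\le14(\mathcal I_is_i^2)^{1/4}/\sqrt n$. Moreover, $\sqrt n\,\omega_u\to0$ at a rate that depends only on $p$.*

Let $\Delta=C_{u|v}$ under a cause shift and $\Delta=\min\{C_{u|v},M_v\}$ under an effect shift. By Lemmas 1–3, $\Delta>0$ whenever $t>0$.

**Theorem 2 (Finite-sample identification without regression).** *Let Assumptions 1–3 hold. If $\epsilon>2\omega_u$ and $\Delta>\frac52\epsilon+\omega_v$, then MRD errs with probability at most $221\exp(-n\epsilon^2/8)$.*

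*In particular, let $\gamma\in(0,1)$ and use the default penalty $\epsilon=\sqrt{8\log(221/\gamma)/n}$. There is an $n_*$ depending only on $p$ such that, for $n\ge n_*$, MRD is correct with probability at least $1-\gamma$ whenever*

$$\Delta>\frac{\sqrt{50\log(221/\gamma)}+14(\mathcal I_vs_v^2)^{1/4}}{\sqrt n}.$$

The mechanism enters the right-hand side only through the variance $s_v^2$. The corresponding bound for KRD contains a regression error whose rate is left as an assumption.

**Computational complexity.** There are $\mathcal O(n^2)$ relevant intervals $J$. For each, the supremum over $I$ is the range of a sequence of partial sums. Direct evaluation therefore takes $\mathcal O(n^3)$ time. Keeping the partial sums in a segment tree as $J$ grows reduces this to $\mathcal O(n^2\log n)$.

### 4.4 Explicit Threshold for Nonlinear SCMs

For $t>0$, define the *shape* of the mechanism by

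$$h(x)=\frac{f(\sigma_ux)-\mathbb Ef(\eta_u)}{t\sigma_v}.$$

It has mean zero and variance one under $p$. Call $h$ *$K$-regular* if, on some interval of length $1/K$ inside $[-K,K]$,

$$|x-x'|/K\le|h(x)-h(x')|\le K|x-x'|.$$

Outside that interval, $h$ is unrestricted. Any shape that is continuously differentiable and nonconstant on some interval is $K$-regular for some $K$.

**Theorem 3 (The linear Gaussian rate for nonlinear models).** *Let Assumptions 1–3 hold, with $K\ge1$, $0<\delta\le K$ and $t>0$. With the default penalty, MRD is correct with probability at least $1-\gamma$ whenever*

$$n\ \ge\ \frac{A\log(2/\gamma)}{\delta^2\phi(t)^2}, \tag{4}$$

*in each of the following cases:*

| Case | Shift | Shape $h$ | Range of $t$ | $A$ depends only on |
|---|---|---|---|---|
| (i) | cause | any measurable | $(0,\infty)$ | $p,q,K$ |
| (ii) | effect | $K$-regular | $(0,\infty)$ | $p,q,K$ |
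| (iii) | effect | any measurable | $(0,K]$ | $p,q,K,h$ |

*In case (i), $\phi(t)$ may be replaced by the larger quantity $(1+t^2)^{-1/2}$.*

The same rule serves all three cases, and it takes only the data and $\gamma$ as input. The next theorem applies to every rule, including randomized ones.

**Theorem 4 (Lower bounds).** *Let $\delta>0$.*

*(a) For every $t>0$, there are two linear Gaussian models with parameters $\delta,t$ and opposite directions such that every rule errs on one of them with probability at least $\frac14\exp(-n\delta^2\phi(t)^2)$.*

*(b) There are two models with opposite directions, Gaussian noise, cause shift $\delta$, $t\in[1,3]$ and a smooth increasing $3$-regular shape such that every rule errs on one of them with probability at least $\frac12-(n_0+n_1)\exp(-\delta^2/18)$.*

**Signal-to-noise ratio.** Fix $\delta\le K$ and $t>0$, and consider all models with Gaussian noise and $K$-regular shape, in either direction and with either shift. For $\gamma\le1/8$, Theorems 3 and 4(a) show that the minimax sample size is

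$$\Theta_K\!\left(\frac{\log(1/\gamma)}{\delta^2\phi(t)^2}\right).$$

Corollary 1 of Anonymous (2026) gives this order as a sufficient condition for linear Gaussian systems. We find that it is also necessary, and that the nonparametric class costs only a constant factor more. No method can avoid the loss as $t\to0$ or $t\to\infty$.

**Shift magnitude.** In the linear Gaussian threshold for KRD, a larger shift always helps. Theorem 4(b) shows that this fails for nonlinear mechanisms. A large shift separates the regimes, and the mechanism can bend in the gap between them. The bound on $\delta$ in Theorem 3 therefore cannot be removed.

## 5 Examples

The following examples are analytical. We report no experiments.

**Models on which KRD ties.** Take standard Gaussian noises. If $f(x)=x^2$ and the effect is shifted, then $\mathbb E_{\rm IC}[x_u\mid x_v]=0$. The reverse residual is $x_u$, whose law does not change. If $f(x)=(x-\delta/2)^2$ and the cause is shifted, then the law of $x_v$ does not change. In both models, both population KRD scores are zero. In the second, counting changed mechanisms also gives a tie. Theorem 3 applies to both.

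**A model that no method can orient.** Let $\eta_u$ be uniform on $[-1,1]$, let $\eta_v$ be uniform on $[-\frac12,\frac12]$, and let $f(x)=\lfloor x\rfloor+\frac12$. Shift the cause by $1$. The IC law is uniform on $[-1,0]^2\cup[0,1]^2$, and the OOC law is uniform on $[0,1]^2\cup[1,2]^2$. Both are unchanged when the variables are exchanged. Hence Lemma 2 fails without positivity in (a), and it fails without continuity in (b).

**Post-nonlinear models.** The rule (3) is unchanged by strictly monotone transformations of either variable. Theorems 2 and 3 therefore also hold when the variables in (1) are observed through unknown strictly monotone maps that are the same in both regimes.

## 6 Conclusion

Comparing neighboring observations is enough to orient a causal pair from one shift. For positive noise densities it leaves no degenerate mechanisms. For smooth noise and bounded shifts it attains the linear Gaussian rate, which is optimal in the worst case.

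Our noise conditions replace the exclusions and regression assumptions of KRD and are not implied by them. The constants are conservative, and the lower bound does not say that every individual model requires (4). The exact minimax rate for large $\delta$ remains open.

## A Proofs of the Main Results

The scores are invariant under translation and rescaling of either variable. Except in the proof of Theorem 4, we therefore take $\sigma_u=\sigma_v=1$ and $\mathbb Ef(\eta_u)=0$, so that $f=th$ when $t>0$. Write $X=x_u$ and $Y=x_v$. For the density $q$ of $\eta_v$, put

$$\bar q(z)=\frac{q(z)+q(z-\delta)}2,\qquad \pi_q(z)=\frac{q(z-\delta)}{2\bar q(z)}\quad\text{where }\bar q(z)>0.$$

Define $\bar p$ and $\pi_p$ in the same way when $p$ exists. Then $\mathbb P(e=1\mid X,Y)$ equals $\pi_p(X)$ under a cause shift and $\pi_q(Y-f(X))$ under an effect shift.

### A.1 Proofs for Section 4.1

**Proof of Lemma 1.** Under a cause shift, $Y=f(X)+\eta_v$ with $\eta_v$ independent of $(e,X)$. Under an effect shift, $X=\eta_u$ in both regimes, while the mean of $Y$ increases by $\delta$. □

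**Proof of Lemma 2.** Suppose instead that $\mathbb P(e=1\mid X,Y)=\tilde\pi(Y)$ for some function $\tilde\pi$.

*Cause shift.* Let $\pi(X)=\mathbb P(e=1\mid X)$. It is not almost surely constant, because the shift changes the law of $X$. By Lemma 1, $\pi(X)=\tilde\pi(Y)$ almost surely. So for all $x$ in a set $\Omega$ of full pooled probability, $\tilde\pi=\pi(x)$ Lebesgue-almost everywhere on $f(x)+\{q>0\}$. Hence $\pi(x)=\pi(x')$ whenever $x,x'\in\Omega$ and their two sets overlap in positive measure.

Under (a) the sets always overlap, so $\pi$ is constant, a contradiction. This is the classical intersection argument for positive densities.

Under (b) they overlap whenever $|f(x)-f(x')|$ is small, since translation is continuous in $L^1$. As $f$ is continuous, $\pi$ is almost surely constant near each point of the pooled support of $X$. That support is an interval, so $\pi$ is again constant.

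*Effect shift.* For almost every value $a$ of $f(X)$,

$$q(y-a-\delta)=2\tilde\pi(y)\,\bar q(y-a)\quad\text{for almost every }y.$$

Both sides are continuous in $a$ as elements of $L^1$. The identity therefore holds for every $a$ in the support $\mathcal S$ of $f(X)$. Consequently, for each $d\in\mathcal S-\mathcal S$,

$$\pi_q(z+d)=\pi_q(z)\quad\text{for almost every }z\text{ with }\bar q(z)\bar q(z+d)>0. \tag{5}$$

Under (b), $\mathcal S$ is a nondegenerate interval, so (5) holds for all small $d$. By Fubini's theorem, $\pi_q$ is $\bar q$-almost everywhere constant on every sufficiently short interval. The support of $\bar q$ is an interval, so $\pi_q$ is constant. This forces $q(\cdot-\delta)=q$, which is impossible.

Under (a), choose a nonzero $d\in\mathcal S-\mathcal S$, which exists because $t>0$. By (5), $q(z-\delta)/q(z)$ has period $d$. It follows that $q(z+kd)/q(z)$ has period $\delta$ for every integer $k$. Let $q^\circ(z)=\sum_{m\in\mathbb Z}q(z+m\delta)$. Then $q^\circ(z+kd)/q^\circ(z)=q(z+kd)/q(z)$ almost everywhere, and so

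$$\int_{\mathbb R}|q(z+kd)-q(z)|\,dz=\int_0^\delta|q^\circ(z+kd)-q^\circ(z)|\,dz.$$

Let $k\to\infty$ along a sequence with $kd\to0$ modulo $\delta$. The left side tends to $2$ and the right side tends to $0$, a contradiction. □

### A.2 Proofs for Section 4.2

For a nonzero finite measure $\nu$ on $\mathbb R$ and $\psi\in L^1(\nu)$, define

$$\Gamma_J(\psi,\nu)=\iint_{J\times J}(\psi(z')-\psi(z))\operatorname{sgn}(z'-z)\,\nu(dz)\nu(dz').$$

**Lemma 5.** *If $\Gamma_J(\psi,\nu)=0$ for all compact intervals $J$ with rational endpoints, then $\psi$ is $\nu$-almost everywhere constant.*

*Proof.* Normalize $\nu$ to a probability measure. By dominated convergence, $\Gamma_J$ also vanishes for $\mathbb R$ and for all half-lines. For every $a$,

$$0=\Gamma_{\mathbb R}-\Gamma_{(-\infty,a]}-\Gamma_{(a,\infty)}=2\int_{(a,\infty)}\Big(\psi-\int\psi\,d\nu\Big)d\nu.$$

Hence $\psi=\int\psi\,d\nu$ almost everywhere. □

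**Proof of Lemma 3.** Let $\psi_w(z)=\mathbb P(e=1\mid x_i=w,x_j=z)$, and let $\nu_w$ be the law of $x_j$ given $x_i=w$. Then

$$c_{j|i}(I\times J)=\mathbb E[\mathbf 1_I(w)\Gamma_J(\psi_w,\nu_w)].$$

Conditional independence means that $\psi_w$ is $\nu_w$-almost everywhere constant for almost every $w$. This implies $C_{j|i}=0$. Conversely, suppose the display vanishes for all compact rectangles. Then, for almost every $w$, $\Gamma_J(\psi_w,\nu_w)=0$ for all compact rational $J$, and Lemma 5 applies. □

**Proof of Theorem 1.** If $e\perp X\mid Y$, then $\tau_\epsilon(v\to u)=0$ and the strict inequality fails. Otherwise $C_{u|v}>0$. Take $0<\epsilon<C_{u|v}$.

Under a cause shift, $C_{v|u}=0$, so $\tau_\epsilon(u\to v)=0<\epsilon\le\tau_\epsilon(v\to u)$. Under an effect shift, $M_u=0<M_v$, so $\tau_\epsilon(u\to v)\le\epsilon<\tau_\epsilon(v\to u)$. The remaining claims follow from Lemma 2. □

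### A.3 Proofs for Section 4.3

**Proof of Lemma 4.** Fix $i$ and omit it from the subscripts. Let $\xi=e$ if $i=u$, and $\xi=(e,X)$ if $i=v$. Let $\mu$ be the law of $\xi$, and let $\|\cdot\|$ be the norm of $L^1(\mu)$.

Given $\xi$, the density $w\mapsto\rho_w(\xi)$ of $W=x_i$ is a translate of $p$ or $q$. In particular, its Fisher information is $\mathcal I$, whatever $f$ is. With $r_\theta=\max\{r,\theta\}$, put

$$Q_w=\rho_w/r(w),\qquad G_w=\rho_w/r_\theta(w).$$

Here $Q_w$ is the conditional density of $\xi$ given $W=w$, and $0\le G_w\le Q_w$. We have

$$\mathbb E\|Q_W-G_W\|\le\int_{\{r<\theta\}}r\le\alpha(\theta). \tag{6}$$

Since $|r'(w)|\le\|\partial_w\rho_w\|$, the quotient rule gives $\|\partial_wG_w\|\le2\|\partial_w\rho_w\|/r_\theta(w)$ almost everywhere. Also $r/r_\theta^2\le\min\{r,\theta\}/\theta^2$. For any $w_1<\dots<w_n$, the Cauchy–Schwarz inequality now yields

$$\sum_{k<n}\|G_{w_{k+1}}-G_{w_k}\|\le2\iint\frac{|\partial_w\rho_w|}{r_\theta}\,d\mu\,dw\le2\Big(\mathcal I\int\frac r{r_\theta^2}\Big)^{1/2}\le nb(\theta)-1. \tag{7}$$

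*Part 1.* Take $i=v$ and define the bilinear form

$$B_J(F,F')=\iint(e'-e)\operatorname{sgn}(x'-x)\mathbf 1\{x,x'\in J\}F(e,x)F'(e',x')\,d\mu\,d\mu.$$

It satisfies $|B_J(F,F')|\le\|F\|\|F'\|$. Given the sorted values $w_k$, the $\xi_k$ are independent with densities $Q_{w_k}$. Thus, with $F_k=\mathbf 1_I(w_k)Q_{w_k}$,

$$\mathbb ES_{u|v}(R)=\frac1n\mathbb E\sum_{k<n}B_J(F_k,F_{k+1}),\qquad c_{u|v}(R)=\frac1n\mathbb E\sum_{k\le n}B_J(F_k,F_k). \tag{8}$$

Let $H_k=\mathbf 1_I(w_k)G_{w_k}$. The indices with $w_k\in I$ form one block. Apply (7) within the block and bound its last diagonal term by $1$. This gives

$$\Big|\frac1n\sum_{k<n}B_J(H_k,H_{k+1})-\frac1n\sum_{k\le n}B_J(H_k,H_k)\Big|\le b(\theta). \tag{9}$$

By (6), replacing $F_k$ with $H_k$ changes each expression in (8) by at most $2\alpha(\theta)$. It changes nothing if $r\ge\theta$ on $I$. Part 1 follows.

*Part 2.* For every $a>0$,

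$$\alpha(\theta)\le2a\theta+\mathbb P(|W-\mathbb EW|>a)\le2a\theta+s^2/a^2.$$

Optimizing over $a$ gives $\alpha(\theta)\le3(\theta s)^{2/3}$. Choose $\theta$ with $(\theta s)^{2/3}=(\mathcal Is^2)^{1/4}/(2\sqrt n)$. Then

$$\omega\le(6+4\sqrt3)(\mathcal Is^2)^{1/4}/\sqrt n+1/n.$$

We have $s\ge1$, and $\mathcal I\ge1$ by the Cramér–Rao inequality. This proves the bound with constant $14$.

For the last claim, $r_u$ is $p$ or $\bar p$, so $\alpha_u(\theta)\le2\int\min\{p,\theta\}$. Finite variance gives $\mathbb P(|\eta_u|>a)=o(a^{-2})$. Taking $a=\kappa\theta^{-1/3}$ with arbitrarily small fixed $\kappa$ shows that $\int\min\{p,\theta\}=o(\theta^{2/3})$ as $\theta\to0$. The choice $\theta=n^{-3/4}$ now gives $\omega_u=o(n^{-1/2})$, at a rate depending only on $p$. □

We use two standard inequalities:

- If a function of $n$ independent variables changes by at most $a$ when one variable is replaced, a one-sided deviation of $x$ from its mean has probability at most $\exp(-2x^2/(na^2))$ (McDiarmid, 1989).
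- An empirical distribution function based on at least $n$ i.i.d. observations has uniform error greater than $x$ with probability at most $2\exp(-2nx^2)$ (Massart, 1990).

The next lemma follows the iteration argument of Cairoli (1970).

**Lemma 6.** *Let $\zeta_k$ be at most $n$ independent centered variables, each confined to an interval of length one. For fixed points $a_k\in\mathbb R^4$, let $U(a)=\sum_{k:\,a_k\le a}\zeta_k$, with the order taken coordinatewise. Then, for $\lambda>0$,*

$$\mathbb P\big(\sup_a|U(a)|>n\lambda\big)\le2\exp(4-2n\lambda^2).$$

*Proof.* The supremum is a maximum over a finite grid. Fix $m>1$. The maximum of $\exp(4\lambda U(a)/m)$ over the last three coordinates is a nonnegative submartingale in the first coordinate. Apply Doob's $L^m$ inequality, and repeat for each other coordinate. Together with Hoeffding's lemma, this gives

$$\mathbb E\max_a\exp(4\lambda U(a))\le\Big(\frac m{m-1}\Big)^{4m}\mathbb E\exp\Big(4\lambda\sum_k\zeta_k\Big)\le\Big(\frac m{m-1}\Big)^{4m}\exp(2n\lambda^2).$$

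Let $m\to\infty$ and apply Markov's inequality. The same argument applies to $-U$. □

**Proof of Theorem 2.** By Lemma 4, the hypotheses imply

$$\epsilon>2\omega_u,\qquad \sup_R|\mathbb ES_{u|v}(R)|>\tfrac52\epsilon,\qquad M_v>\epsilon\ \text{ under an effect shift}. \tag{10}$$

We derive the error bound from (10) alone. Put $\lambda=\epsilon/4$ and $\gamma_0=\exp(-2n\lambda^2)=\exp(-n\epsilon^2/8)$.

*The reverse direction.* Fix $R$ with $|\mathbb ES_{u|v}(R)|>10\lambda$. Deleting one observation from the sorted list removes at most two terms of the sum and creates at most one. These terms involve three binary labels, so at most two of the terms are nonzero. Deletion or insertion therefore changes the sum by at most $2$, and replacement changes $S_{u|v}(R)$ by at most $4/n$. By McDiarmid's inequality, except with probability $\gamma_0$,

$$\widehat C_{u|v}>6\lambda. \tag{11}$$

*Cause shift.* Sort by $X$. Let $\pi_k=\pi_p(X_k)$ and $\zeta_k=e_k-\pi_k$. Write $\varsigma_k(R)$ for the product of the sign and the indicator in the $k$th term. Then

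$$nS_{v|u}(R)=\sum_{k<n}(\pi_{k+1}-\pi_k)\varsigma_k(R)+\sum_{k<n}\zeta_{k+1}\varsigma_k(R)-\sum_{k<n}\zeta_k\varsigma_k(R).$$

Choose $\theta$ with $4\alpha_u(\theta)+b_u(\theta)<2\lambda$, and use $Q$ and $G$ for $i=u$. We have $|\pi_{k+1}-\pi_k|=\frac12\|Q_{X_{k+1}}-Q_{X_k}\|$. By (7), the absolute value of the first sum is, for every $R$, at most

$$\sum_{k\le n}\|Q_{X_k}-G_{X_k}\|+\tfrac12nb_u(\theta).$$

Before sorting, these summands are i.i.d. in $[0,1]$, with mean at most $\alpha_u(\theta)$. The display is therefore less than $2n\lambda$, except with probability $\gamma_0$.

Now condition on all the points $(X_k,Y_k)$. By Lemma 1, the $\zeta_k$ are independent and centered. The $k$th pair lies in $R$ exactly when the point

$$\big(-X_k,\ X_{k+1},\ -\min\{Y_k,Y_{k+1}\},\ \max\{Y_k,Y_{k+1}\}\big)$$

lies in a lower orthant determined by $R$. Lemma 6 bounds each of the other two sums in absolute value by $n\lambda$, uniformly in $R$. Each bound fails with probability at most $2\exp(4)\gamma_0$.

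On these events, $\widehat C_{v|u}<4\lambda$. With (11), this gives $\widehat\tau_\epsilon(u\to v)<\epsilon\le\widehat\tau_\epsilon(v\to u)$. The total failure probability is at most $(2+4\exp(4))\gamma_0<221\gamma_0$.

*Effect shift.* Except with probability $8\gamma_0$, all four empirical marginal distribution functions have error at most $\lambda$. Then $\widehat\tau_\epsilon(u\to v)\le\widehat M_u+\epsilon\le6\lambda$, while $\widehat M_v+\epsilon\ge M_v+2\lambda>6\lambda$. With (11), MRD is correct except with probability $9\gamma_0$.

For the default penalty, $221\gamma_0=\gamma$. Part 2 of Lemma 4 gives $\epsilon>2\omega_u$ for $n\ge n_*$, and also gives the stated bound on $\omega_v$. □

### A.4 Proofs for Section 4.4

We first show that the probability of the OOC label increases at rate $\delta$ somewhere, even when the noise is not log-concave.

**Lemma 7.** *Under Assumption 3, there is $\beta=\beta(p,q,K)\in(0,1]$ such that $p\ge\beta$ on $[-K,K]$ and the following holds. For each $\delta\in(0,K]$, there are compact intervals $J_p,J_q$ of length $\beta$ with*

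$$p\ge\beta,\quad \pi_p'\ge\beta\delta\ \text{ on }J_p,\qquad\qquad q\ge\beta,\quad \pi_q'\ge\beta\delta\ \text{ on }J_q.$$

*Proof.* Let $L=\log q$. Then $\pi_q'(z)=\delta D(z,\delta)$, where

$$D(z,\delta)=-\pi_q(z)(1-\pi_q(z))\int_0^1L''(z-s\delta)\,ds$$

is continuous on $\mathbb R\times[0,K]$.

For each $\delta\in[0,K]$, the function $D(\cdot,\delta)$ is positive somewhere. Otherwise, if $\delta>0$, the function $L(z)-L(z-\delta)$ would be nondecreasing. Then $k\mapsto L(z+k\delta)$ would be convex on $\mathbb Z$, so $\sum_kq(z+k\delta)=\infty$ for every $z$. This contradicts integrability. If $\delta=0$, then $L$ itself would be convex, which also contradicts integrability.

By continuity, each $\delta\in[0,K]$ has a neighborhood over which $D$ and $q$ are bounded below by a positive constant on a fixed interval. A finite cover of $[0,K]$ gives a common $\beta$. Repeat the argument for $p$, and decrease $\beta$ if necessary. □

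**Proof of Theorem 3.** Write $T=1+t$ and $r=r_v$. Let $\phi=\phi(t)$ in cases (ii) and (iii), and $\phi=(1+t^2)^{-1/2}$ in case (i). In all cases $T\le\sqrt2/\phi$. We show that

$$\sup_R|\mathbb ES_{u|v}(R)|\ \ge\ \kappa\delta\phi-\frac{\kappa'}{\phi n}, \tag{12}$$

where $\kappa,\kappa'>0$ depend only on the quantities allowed for $A$. Since $\alpha_v\le1$, we may use $b_v(\theta)\le(1+2\sqrt{\mathcal I_v}/\theta)/n$ throughout.

*Case (i).* Take $J=J_p$ and $R=\mathbb R\times J$. Under a cause shift, $Q_y$ and $G_y$ do not depend on $e$. For such functions, since $\pi_p$ increases on $J$,

$$B_J(F,F')=\iint_{J\times J}|\pi_p(x')-\pi_p(x)|F(x)F'(x')\bar p(x)\bar p(x')\,dx\,dx'.$$

This form is monotone on nonnegative functions. Since $Q\ge G\ge0$, equations (8) and (9) give, for every $\theta$,

$$\mathbb ES_{u|v}(R)\ge\mathbb EB_J(G_Y,G_Y)-b_v(\theta). \tag{13}$$

Let $m(y)$ be the Lebesgue measure of $\{x\in J:y-f(x)\in J_q\}$. The integral of $|x-x'|$ over the square of a set of measure $m$ is at least $m^3/4$. By Lemma 7,

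$$r(y)\ge\frac{\beta^2m(y)}2,\qquad B_J(G_y,G_y)\ge\frac{\beta^5\delta\,m(y)^3}{16\,r_\theta(y)^2}.$$

By Chebyshev's inequality and $p\ge\beta$ on $J$, the set $\{x\in J:|f(x)|>2t/\beta\}$ has measure at most $\beta/4$. So the integral of $m$ over $J_q+[-2t/\beta,2t/\beta]$ is at least $3\beta^2/4$. This interval has length at most $4T/\beta$.

Put $m_0=\beta^3/(16T)$ and $\Lambda=\{m\ge m_0\}$. It follows that $\int_\Lambda m\ge\beta^2/2$. Choose $\theta=\beta^2m_0/2$, so that $r_\theta=r$ on $\Lambda$. By Cauchy–Schwarz and $\int r=1$,

$$\mathbb EB_J(G_Y,G_Y)\ge\frac{\beta^5\delta m_0}{16}\int_\Lambda\frac{m^2}r\ge\frac{\beta^5\delta m_0}{16}\Big(\int_\Lambda m\Big)^2\ge\frac{\beta^{12}\delta}{1024\,T}.$$

Since $1/\theta=32T/\beta^5$, equation (13) gives (12).

*Case (ii).* Under an effect shift, put $\nu_y(dx)=\bar q(y-f(x))p(x)\,dx$. Then

$$c_{u|v}(I\times J)=\int_I\frac{\Gamma_J\big(\pi_q(y-f(\cdot)),\nu_y\big)}{r(y)}\,dy. \tag{14}$$

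On the regular interval, $f$ is continuous and injective, hence monotone. That interval contains $\lfloor2T/\beta\rfloor\ge T$ consecutive intervals $J_k$ of length $\ell=\beta/(2KT)$. On each, $f$ varies by at most $Kt\ell\le\beta/2$. Write $J_q=[z_0,z_0+\beta]$, and set

$$a_k=\min_{J_k}f,\qquad I_k=a_k+z_0+[\beta/2,\beta].$$

Then $y-f(x)\in J_q$ for all $y\in I_k$ and $x\in J_k$. In particular, $r\ge\theta:=\beta^2\ell/2$ on $I_k$.

The sequence $a_k$ is monotone with gaps at least $t\ell/K$. A point therefore lies in at most $1+K^2T/t$ of the $I_k$. For $t\ge1$ this is at most $3K^2$, so some $k$ satisfies

$$\int_{I_k}r\le3K^2/T.$$

For $t<1$ this inequality holds trivially for every $k$. Fix such a $k$. By Cauchy–Schwarz, $\int_{I_k}1/r\ge\beta^2T/(12K^2)$.

For $y\in I_k$, the function $\pi_q(y-f(\cdot))$ is monotone on $J_k$, with difference quotients at least $\beta\delta t/K$ in absolute value. The density of $\nu_y$ on $J_k$ is at least $\beta^2/2$. The integrand in (14) thus has one sign, and

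$$|c_{u|v}(I_k\times J_k)|\ge\frac{\beta\delta t}K\cdot\frac{\beta^4}4\cdot\frac{\ell^3}3\cdot\frac{\beta^2T}{12K^2}=\frac{\beta^{10}\delta\,t}{1152K^6T^2}.$$

We have $t/T^2\ge\phi/3$. By Lemma 4, the bias is at most $b_v(\theta)$, and $1/\theta=4KT/\beta^3$. This gives (12).

*Case (iii).* Fix $h$, and let $(\delta,t)$ range over the closed square $[0,K]^2$. With $D$ and $L$ as in the proof of Lemma 7, define, for compact $R=I\times J$,

$$\psi_y(x)=-h(x)\int_0^1D\big(y-sth(x),\delta\big)\,ds,\qquad \Psi_R(\delta,t)=\int_I\frac{\Gamma_J(\psi_y,\nu_y)}{r(y)}\,dy.$$

When $\delta t>0$, we have $\psi_y(x)=[\pi_q(y-th(x))-\pi_q(y)]/(\delta t)$. By (14), $\Psi_R=c_{u|v}(R)/(\delta t)$ there.

We first check that $\Psi_R$ is continuous on the square. Put $g=q(\cdot-\delta)-q$, so that $|g|\le\delta\|q'\|_\infty$ and $|g'|\le\delta\|q''\|_\infty$. Then

$$|\pi_q(z')-\pi_q(z)|\,\bar q(z)\bar q(z')=\tfrac14|q(z)g(z')-q(z')g(z)|\le\kappa_q\delta|z-z'|,$$

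where $\kappa_q$ depends only on $q$. So the integrand of $\Gamma_J(\psi_y,\nu_y)$, taken with respect to $p(x)p(x')\,dx\,dx'$, is bounded by $\kappa_q|h(x)-h(x')|$. The integrand is continuous in $(\delta,t)$, so the bound extends to $\delta t=0$. Fixing $x'$ in this bound also shows that $\psi_y\in L^1(\nu_y)$. Finally, $r(y)$ is positive and jointly continuous in $(y,\delta,t)$. Dominated convergence gives the continuity of $\Psi_R$.

Next, at each point of the square some $\Psi_R$ is nonzero. Otherwise, by Lemma 5, $\psi_y$ would be almost everywhere constant for almost every $y$. This is impossible in each of three cases.

- If $\delta t>0$, it would give $e\perp X\mid Y$, contrary to Lemma 2.
- If $t=0$, then $\psi_y=-D(y,\delta)h$. The shape $h$ is nonconstant, and $D(\cdot,\delta)$ is positive on an interval.
- If $\delta=0<t$, then $\psi_y(x)=[L'(y)-L'(y-th(x))]/(4t)$. Constancy would give the continuous function $L'$ a period $d>0$. Then $q(z+d)/q(z)$ would be constant, and $q$ would not be integrable.

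By compactness, there are finitely many compact rectangles $R_l=I_l\times J_l$ and a $\kappa>0$ with $\max_l|\Psi_{R_l}|\ge\kappa$ on the square. There is also a $\theta>0$ with $r\ge\theta$ on every $I_l$, uniformly over the square. Lemma 4 gives $\sup_R|\mathbb ES_{u|v}(R)|\ge\kappa\delta t-b_v(\theta)$. Since $\phi\le\min\{1,t\}$, this gives (12).

*Conclusion.* Under an effect shift, $M_v=\sup_y\mathbb P_{\rm IC}(y-\delta<Y\le y)$. Chebyshev's inequality gives $\mathbb P_{\rm IC}(|Y|<2T)\ge3/4$. The interval $(-2T,2T)$ is covered by at most $4T/\delta+1\le5KT/\delta$ half-open intervals of length $\delta$. Hence

$$M_v\ge\frac{3\delta}{20KT}\ge\frac{\delta\phi}{10K}.$$

Condition (4), together with $\log(221/\gamma)\le8\log(2/\gamma)$, implies

$$\epsilon\le\frac{8\delta\phi}{\sqrt A},\qquad \frac1{\phi n}\le\frac{K\delta\phi}{A\log2},\qquad n\ge\frac{A\log2}{K^2}.$$

For large enough $A$, we have $n\ge n_*$, and all three conditions in (10) hold. The proof of Theorem 2 then bounds the error probability by $\gamma$. □

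**Proof of Theorem 4.** Call the observed coordinates $(x_1,x_2)$. Let $\Sigma$ be the covariance matrix with unit variances and correlation $\varrho$.

*(a)* Set $\varrho=t/\sqrt{1+t^2}$ and $s=1/\sqrt{1+t^2}$. Consider linear Gaussian models with cause variance one, slope $\varrho$ and effect-noise standard deviation $s$. In either direction, they have covariance $\Sigma$ and signal-to-noise ratio $t$.

The first model has direction $1\to2$. Give it a cause shift if $\varrho\ge s$ and an effect shift otherwise. Its mean then moves by $d_1=\delta(1,\varrho)$ or $d_1=\delta(0,s)$, respectively. The second model has direction $2\to1$ and a cause shift, so its mean moves by $d_2=\delta(\varrho,1)$.

In the inner product given by $\Sigma^{-1}$, both vectors have norm $\delta$, and their inner product is $\delta^2\max\{\varrho,s\}$. Therefore

$$\tfrac12\|d_1-d_2\|_{\Sigma^{-1}}^2=\delta^2(1-\max\{\varrho,s\})\le\delta^2\min\{\varrho,s\}^2=\delta^2\phi(t)^2.$$

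If $n_1\le n_0$, use zero intercepts. The IC laws then agree, and the OOC means differ by $d_1-d_2$.

If $n_0<n_1$, note that an intercept in the mechanism translates the first model along $x_2$ and the second along $x_1$. Choose the two intercepts so that the OOC laws agree. The IC means then differ by $d_2-d_1$.

In both cases, the Kullback–Leibler divergence between the laws of the data is at most $n\delta^2\phi(t)^2$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Bretagnolle & Huber, 1979). This proves (a).

*(b)* Set $\varrho=1/\sqrt2$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,\frac13]$, $\chi=1$ on $[\frac23,\infty)$, and $0\le\chi'\le4$. For independent standard Gaussians $\eta,\eta'$, the first model is

$$x_1=\eta+e\delta,\qquad x_2=\varrho x_1+\delta(1-\varrho)\chi(x_1/\delta)+\varrho\eta'.$$

The second model exchanges the coordinates. The slope of the mechanism, divided by the noise scale $\varrho$, lies in $[1,3]$. Hence $t\in[1,3]$ and the shape is $3$-regular.

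In each regime, except on an event of probability $\mathbb P(\eta>\delta/3)\le\exp(-\delta^2/18)$, an observation from the first model equals

$$(\eta+e\delta,\ \varrho\eta+\varrho\eta'+e\delta)\sim\mathcal N\big(e\delta(1,1),\Sigma\big).$$

This law is unchanged when the coordinates are exchanged. The laws of the data under the two models are therefore within total variation distance $2(n_0+n_1)\exp(-\delta^2/18)$. The two error probabilities of any test sum to at least one minus this distance, which proves (b). □
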